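# Universality and its limits for robust portfolio selection in Gaussian markets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much performance an investor gives up by optimizing against the worst case in a confidence region. Suppose that returns are Gaussian, the covariance is known, and short sales are allowed. For every portfolio rule that uses $p$ observations, and every $q>p$, we prove the existence of one convex uncertainty set, fixed before the data are seen, with the following property. In every market, with high probability, the robust portfolio based on $q$ observations certifies a Sharpe ratio of at least $1-\sqrt{p/q}$ times the expected out-of-sample Sharpe ratio of the rule, less an error of order $(pq)^{-1/4}$ that does not depend on the number $n$ of assets. The factor $1-\sqrt{p/q}$ is best possible. For uncorrelated returns, one explicit second-order cone program achieves it against all rules that ignore asset labels, with an extra error of order $\sqrt{(\log\log n)/q}$. A version in expectation holds for unknown covariance when $n$ is small compared with $q-p$. In contrast, when factor loadings are estimated and assets far outnumber observations, the conclusion fails for every confidence region that translates with the sample mean.

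**Keywords:** Robust optimization, Portfolio selection, Confidence regions, Sharpe ratio, Complete classes, Second-order cone programming.

## 1 Introduction

Mean-variance portfolios computed from estimated parameters often perform poorly out of sample. Goldfarb and Iyengar [13] proposed to surround the estimates with a confidence region and to maximize the worst-case Sharpe ratio over it. If the region covers the true parameters, the worst-case value of every portfolio is a lower bound on its true value. We call the largest of these bounds the *certified* Sharpe ratio. For the regions supplied by linear regression, they showed that it is computed by a second-order cone program (SOCP).

That analysis shows that the certificate is valid, but not that it is large. The experiments in [13] show the robust portfolio both winning and losing against the classical one, depending on the confidence level $\omega$, and the choice of $\omega$ is left open. Later authors have reshaped the region [22] or questioned the value of the method [25]. Its competitors include shrinkage, resampling, empirical Bayes and machine learning rules. These adapt to the data in ways that a fixed convex region does not appear able to imitate. The basic question is whether the conservatism of robust portfolios is due to badly chosen regions or to the method itself.

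We answer this question for Gaussian returns. The results are as follows.

(a) *Universality.* Let the covariance be known. For every rule based on $p$ observations there is a fixed convex uncertainty set which, with $q>p$ observations, certifies in every market the fraction $1-\sqrt{p/q}$ of the rule's expected Sharpe ratio, up to a dimension-free error (Theorem 1). The rule may be nonconvex or randomized, and need not come with any guarantee. A similar result holds for mean-variance utility (Theorem 2). Cone constraints, such as a ban on short sales, are allowed in markets whose tangency portfolio satisfies them.

(b) *Sharpness.* No larger fraction is possible for any fixed uncertainty set (Theorem 3). In particular, no positive fraction is possible when $q=p$.

(c) *An explicit set.* Let the covariance be known and diagonal. A neighborhood of the permutahedron of expected normal order statistics competes with all label-symmetric rules at once, with an extra error $O(\sqrt{(\log\log n)/q})$ (Theorem 4). The portfolio has no tuning parameter and is computed in $O(n\log n)$ time.

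(d) *Uncertain risk.* With unknown covariance and no constraints, (a) holds in expectation, with a further loss of about $\sqrt{n/(q-p)}$ times the maximal Sharpe ratio (Theorem 5). In a one-factor model with estimated loadings and $n\gg q$, it fails for every region that translates with the sample mean (Theorem 6).

The closest earlier results are of three kinds. Van Parys, Mohajerin Esfahani and Kuhn [26] proved that a distributionally robust procedure is the least conservative among those whose disappointment probability decays at a given exponential rate. Their model is fixed while the sample size grows. Gupta's comparison of ambiguity sets [14] is also asymptotic. Li, Ma and Srebro [21] proved minimax optimality of pessimism over norm-constrained classes of linear problems. Our comparison holds for each market, sample size and dimension.

Andrews and Chen [1], and Kiyani et al. [17] for prediction sets, showed that any decision that already carries a certificate is weakly improved by worst-case optimization over some confidence set. Their set is obtained by inverting the certificate, so it depends on the data through the decision being certified. Here the competing rule has no certificate, and the region must be a translate of one convex set, as in [13]. Theorems 3 and 6 show that this requirement has a cost, and Theorem 1 shows that for the mean the cost is only the factor above.

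Da, Nagel and Xiu [8] expressed the best feasible Sharpe ratio through the posterior mean of the alphas. They attained it asymptotically by empirical Bayes when alphas are drawn independently. Theorem 4 attains a fraction of the corresponding benchmark for every fixed vector of alphas, with a finite-sample certificate.

Section 2 sets up the model. Section 3 proves universality and sharpness, and Section 4 gives the explicit set. Sections 5 and 6 treat unknown covariances and uncertain loadings. Section 7 lists what remains open.

## 2 Market model and the certified Sharpe ratio

The excess returns $r_1,r_2,\ldots\in\mathbf R^n$ are independent $\mathcal N(\mu,\Sigma)$ vectors. The matrix $\Sigma\succ0$ is known until Section 5. A portfolio $\phi\in\mathbf R^n$ lists the risky positions, and the balance is held in a risk-free asset. Its Sharpe ratio is
$$\mathrm{SR}(\phi)=\frac{\mu^T\phi}{\sqrt{\phi^T\Sigma\phi}},\qquad \mathrm{SR}(0)=0 .$$
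A *rule* is any measurable, possibly randomized, map $\hat\phi$ from $(r_1,\ldots,r_p)$ to $\mathbf R^n$. Its performance is $S(\mu)=\mathbf E_\mu[\mathrm{SR}(\hat\phi)]$.

The robust investor observes the mean $\hat\mu$ of $q$ returns and chooses from a closed convex cone $\mathcal P\neq\{0\}$ of portfolios. The main cases are $\mathbf R^n$ and $\mathbf R^n_+$. An *uncertainty set* is a nonempty Borel set $U\subset\mathbf R^n$ chosen in advance. It defines the region
$$R=\{\hat\mu-q^{-1/2}\Sigma^{1/2}u:\ u\in U\}.$$
This region covers $\mu$ with probability $\gamma(U)$, where $\gamma$ is the standard Gaussian measure. The certified Sharpe ratio is
$$\mathrm{cert}(U)=\max\Big\{0,\ \sup_{\phi\in\mathcal P\setminus\{0\}}\ \inf_{\mu'\in R}\frac{\mu'^T\phi}{\sqrt{\phi^T\Sigma\phi}}\Big\}.\tag{1}$$
The *robust portfolio* is a maximizer in (1), or $0$ if $\mathrm{cert}(U)=0$. When $\mu\in R$, its true Sharpe ratio is at least $\mathrm{cert}(U)$.

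We use the normalized variables
$$\theta=\Sigma^{-1/2}\mu,\qquad x=\Sigma^{1/2}\phi,\qquad \mathcal K=\Sigma^{1/2}\mathcal P,\qquad Y=\sqrt q\,\Sigma^{-1/2}\hat\mu=\sqrt q\,\theta+\xi,$$
where $\xi\sim\gamma$, and we write $S(\theta)$ for $S(\mu)$. The tangency portfolio $\Sigma^{-1}\mu$ lies in $\mathcal P$ exactly when $\theta\in\mathcal K$. The sample mean is sufficient. Hence every rule is equivalent to a randomized map $\hat x$ into the Euclidean unit ball $B$, with
$$S(\theta)=\mathbf E\big[\theta^T\hat x(\sqrt p\,\theta+\xi)\big].$$

Let $\mathcal K^\circ=\{w:w^Tx\le0\text{ for all }x\in\mathcal K\}$, and let $\sigma_U(x)=\sup_{u\in U}u^Tx$.

**Lemma 1** *For every uncertainty set $U$,*
$$\sqrt q\,\mathrm{cert}(U)=\sup_{x\in\mathcal K\cap B}\{x^TY-\sigma_U(x)\}\le \mathrm{dist}(Y,U).$$
*If $U$ is convex, the supremum equals $\mathrm{dist}(Y,U+\mathcal K^\circ)$.*

**Proof:** The equality follows from homogeneity. The inequality holds because $x^TY-\sigma_U(x)\le x^T(Y-u)$ for all $u\in U$. For a convex set $M$ we have $\mathrm{dist}(y,M)=\sup_{x\in B}\{x^Ty-\sigma_M(x)\}$. The support function of $U+\mathcal K^\circ$ equals $\sigma_U$ on $\mathcal K$ and is infinite elsewhere. ■

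Let $\Phi$ be the standard normal distribution function, and put $z_\omega=\Phi^{-1}(\omega)$ for $\omega\in[\frac12,1)$. We need three known facts.

- **(G1)** If $\gamma(A)\ge\frac12$, then $\mathbf P(\mathrm{dist}(\xi,A)\le z)\ge\Phi(z)$ for $z\ge0$ [20]. Hence $\mathbf E\,\mathrm{dist}(\xi,A)\le(2\pi)^{-1/2}$ and $\mathbf E\,\mathrm{dist}(\xi,A)^2\le\frac12$.
- **(G2)** If $g$ is 1-Lipschitz, then $\mathbf{Var}\,g(\xi)\le1$, and each tail of $g(\xi)-\mathbf Eg(\xi)$ beyond $t$ has probability at most $e^{-t^2/2}$ [20].
- **(G3)** If $g$ is also convex, then $\mathbf P(g(\xi)\le\mathbf Eg(\xi))\ge\frac12$ [19].

## 3 Universality of robust portfolio selection

### 3.1 The maximum Sharpe ratio problem

We first solve the problem on average over a prior, and then remove the prior by a minimax argument. The set used in the first step is the acceptance region of a mixture likelihood ratio test. Such regions are classical in testing [5] and in the design of confidence sets [23]. The identity for the gradient below is Tweedie's formula [12]. The key step is to compare two signal strengths using the same noise.

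**Lemma 2** *Let $0<\alpha\le\beta$ and $\rho=\beta/\alpha$. Let $\theta$ be a random vector, independent of $\xi$, that takes finitely many values in $\mathcal K$. Put $m=\mathbf E[\theta\mid\alpha\theta+\xi]$. There is a closed convex set $A$ with $\gamma(A)\ge\frac12$ and $A+\mathcal K^\circ=A$ such that $d=\mathrm{dist}(\cdot,A)$ satisfies*
$$\mathbf E\,d(\beta\theta+\xi)\ge(\beta-\alpha)\mathbf E\|m\|-\sqrt{2(\rho-1)/e},\tag{2}$$
$$\mathbf E\,d(\beta\theta+\xi)^2\ge(\beta-\alpha)^2\mathbf E\|m\|^2-4(\rho-1)/e.\tag{3}$$

**Proof:** Let $\theta=\theta_j$ with probability $\pi_j$. The density of $y_0=\alpha\theta+\xi$ with respect to $\gamma$ is
$$L(y)=\sum_j\pi_j\exp\big(\alpha\theta_j^Ty-\tfrac12\alpha^2\|\theta_j\|^2\big).$$
The function $\log L$ is convex, and $\nabla\log L(y_0)=\alpha m$. Define $A=\{L\le2\}$. This set is closed and convex, and $\gamma(A)\ge\frac12$ by Markov's inequality. Since $\theta_j\in\mathcal K$, we have $A+\mathcal K^\circ=A$.

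Put $\Lambda=\big(\log(2/L(y_0))\big)_+$. The maximum of $s\log(2/s)$ over $s>0$ is $2/e$, so
$$\mathbf E\Lambda=\int L\,\big(\log(2/L)\big)_+\,d\gamma\le 2/e.\tag{4}$$
For $u\in A$, convexity gives $\log2\ge\log L(y_0)+\alpha m^T(u-y_0)$. Thus $m^Tu\le m^Ty_0+\Lambda/\alpha$.

Let $y=\beta\theta+\xi=y_0+(\beta-\alpha)\theta$. When $m\ne0$,
$$d(y)\ge\inf_{u\in A}\frac{m^T(y-u)}{\|m\|}\ge\frac{(\beta-\alpha)m^T\theta-\Lambda/\alpha}{\|m\|}.$$
Take the conditional expectation given $y_0$ and use $d\ge0$. This gives
$$\mathbf E[d(y)\mid y_0]\ge(a-b)_+,\qquad a=(\beta-\alpha)\|m\|,\qquad b=\frac{\Lambda}{\alpha\|m\|}.$$
Now $ab=(\rho-1)\Lambda$. Moreover $(a-b)_+\ge a-\sqrt{ab}$ and $(a-b)_+^2\ge a^2-2ab$. Therefore
$$\mathbf E[d(y)\mid y_0]\ge a-\sqrt{(\rho-1)\Lambda},\qquad \mathbf E[d(y)^2\mid y_0]\ge a^2-2(\rho-1)\Lambda.$$
Both bounds are trivial when $m=0$. Averaging them and using (4) proves (2) and (3). ■

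Let $\mathcal F$ be the set of convex 1-Lipschitz functions $f:\mathbf R^n\to\mathbf R$ such that $\mathbf Ef(\xi)=0$ and $f(y+w)\le f(y)$ for all $y$ and all $w\in\mathcal K^\circ$. This set is convex. Its members satisfy $|f(0)|\le\mathbf E\|\xi\|$, so by the Arzelà–Ascoli theorem it is compact under locally uniform convergence. For each $\theta$, the map $f\mapsto\mathbf Ef(\beta\theta+\xi)$ is affine and continuous on $\mathcal F$.

**Lemma 3** *Let $0<\alpha\le\beta$. Let $\hat x$ be a randomized map into $B$, and put $S(\theta)=\mathbf E[\theta^T\hat x(\alpha\theta+\xi)]$. There is an $f\in\mathcal F$ such that*
$$\mathbf Ef(\beta\theta+\xi)\ge(\beta-\alpha)S(\theta)-\sqrt{\beta/\alpha}\qquad\text{for all }\theta\in\mathcal K.\tag{5}$$

**Proof:** Fix $\theta_1,\ldots,\theta_k\in\mathcal K$ and a probability vector $\pi$. In the notation of Lemma 2,
$$\sum_j\pi_jS(\theta_j)=\mathbf E[m^T\hat x]\le\mathbf E\|m\|.$$
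The function $f_\pi=d-\mathbf Ed(\xi)$ belongs to $\mathcal F$. By the Cauchy–Schwarz inequality,
$$\sqrt{2(\rho-1)/e}+(2\pi)^{-1/2}\le\sqrt\rho\,\sqrt{2/e+1/(2\pi)}\le\sqrt\rho.$$
Together with (2) and (G1), this shows that $f_\pi$ satisfies the $\pi$-average of the inequalities (5) at $\theta_1,\ldots,\theta_k$.

The vectors $(\mathbf Ef(\beta\theta_j+\xi))_{j\le k}$, $f\in\mathcal F$, form a compact convex subset of $\mathbf R^k$. By the minimax theorem, a single $f$ satisfies (5) at all of $\theta_1,\ldots,\theta_k$. Thus the closed subsets of $\mathcal F$ defined by (5), one for each $\theta$, have the finite intersection property. By compactness they have a common point. ■

**Theorem 1** *Let $\Sigma$ be known and $q>p$. For every rule based on $p$ observations there is a closed convex set $U_0$, depending only on the rule, $\Sigma$, $\mathcal P$ and $q$, with the following properties. For $\omega\in[\frac12,1)$ put $U_\omega=U_0+z_\omega B$.*

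*(i) The region defined by $U_\omega$ covers every $\mu$ with probability at least $\omega$.*

*(ii) For every $\mu$ with $\Sigma^{-1}\mu\in\mathcal P$ and every $t\ge0$, with probability at least $1-e^{-t^2/2}$,*
$$\mathrm{cert}(U_\omega)\ \ge\ \Big(1-\sqrt{p/q}\Big)S(\mu)-(pq)^{-1/4}-\frac{z_\omega+t}{\sqrt q}.\tag{6}$$

*When $\mathcal P=\mathbf R^n$, part (ii) applies to every $\mu$.*

**Proof:** Take $f$ from Lemma 3 with $\alpha=\sqrt p$ and $\beta=\sqrt q$, and set $U_0=\{f\le0\}$. By (G3), $\gamma(U_0)\ge\frac12$, so (G1) gives (i).

We have $U_0+\mathcal K^\circ=U_0$. Since $f$ is 1-Lipschitz, $\mathrm{dist}(y,U_0)\ge f(y)$. Lemma 1 gives
$$\sqrt q\,\mathrm{cert}(U_\omega)=\big(\mathrm{dist}(Y,U_0)-z_\omega\big)_+\ge f(Y)-z_\omega .$$
By (G2), $f(Y)\ge\mathbf Ef(Y)-t$ with the stated probability. Substitute (5) and divide by $\sqrt q$. ■

The true Sharpe ratio of the robust portfolio is therefore at least the right side of (6) with probability at least $\omega-e^{-t^2/2}$. Note also that $\omega$ shifts the objective in (1) by a constant. As long as the certificate is positive, $\omega$ affects the reported bound but not the portfolio.

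### 3.2 The mean-variance problem

Rules are also compared by expected utility [15], which rewards a good choice of leverage. After rescaling for risk aversion, this criterion is
$$W(\mu)=\mathbf E_\mu\big[2\mu^T\hat\phi-\hat\phi^T\Sigma\hat\phi\big].$$
The robust problem $\sup_{\phi\in\mathcal P}\inf_{\mu'\in R}\{2\mu'^T\phi-\phi^T\Sigma\phi\}$ has value $\mathrm{cert}(U)^2$.

**Theorem 2** *Suppose that $\mathbf E_\mu\|\hat\phi\|^2<\infty$ for all $\mu$. Then Theorem 1 holds, with a possibly different set $U_0$, when $S(\mu)$ is replaced by $\sqrt{W(\mu)_+}$ and $(pq)^{-1/4}$ by $2(pq)^{-1/4}$.*

**Proof:** Take $\alpha=\sqrt p$, $\beta=\sqrt q$ and $\rho=\beta/\alpha$. Let $\mathcal G$ be the set of nonnegative convex 1-Lipschitz functions $g$ that are nonincreasing along $\mathcal K^\circ$ and satisfy $\mathbf Eg(\xi)^2\le\frac12$. This set is compact. By (G1) it contains the functions $d$ of Lemma 2. If $g_1,g_2\in\mathcal G$ and $\lambda\in[0,1]$, then $(\lambda g_1^2+(1-\lambda)g_2^2)^{1/2}\in\mathcal G$. So the squares of its members form a convex set.

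Since $2m^Tx-\|x\|^2\le\|m\|^2$, the prior average of $W$ is at most $\mathbf E\|m\|^2$. Repeating the proof of Lemma 3 with (3) in place of (2) yields a $g\in\mathcal G$ with
$$\mathbf Eg(\beta\theta+\xi)^2\ge(\beta-\alpha)^2W-4(\rho-1)/e\qquad\text{for all }\theta\in\mathcal K.$$
By (G2), $(\mathbf Eg)^2\ge\mathbf Eg^2-1$. Hence $f=g-\mathbf Eg(\xi)\in\mathcal F$ satisfies
$$\mathbf Ef(\beta\theta+\xi)\ge(\beta-\alpha)\sqrt{W_+}-\sqrt{4\rho/e}-2^{-1/2}\ge(\beta-\alpha)\sqrt{W_+}-2\sqrt\rho .$$
Conclude as in Theorem 1. ■

### 3.3 Sharpness

The next result uses the standard detection threshold for a sparse normal mean [11].

**Theorem 3** *Let $\Sigma=I$, $q\ge p$ and $\eta\in(0,1)$, and put $a=(1+\eta)\sqrt{(2\log n)/p}$. The rule that holds the asset with the largest sample mean has $S(ae_i)=(1-o(1))a$ for every $i$. For every uncertainty set $U$, convex or not, with $\gamma(U)\ge\omega$, there is an $i$ such that in the market $\mu=ae_i$,*
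$$\mathbf P\Big(\mathrm{cert}(U)\le\Big(1-\frac{1-\eta}{1+\eta}\sqrt{p/q}\Big)a\Big)\ge\omega-o(1).$$
*Here $n\to\infty$, and the $o(1)$ terms depend only on $n$ and $\eta$.*

**Proof:** The maximum of $n-1$ standard normals is $(1+o(1))\sqrt{2\log n}$ in probability. So the rule picks asset $i$ with probability $1-o(1)$.

Let $\ell=(1-\eta)\sqrt{2\log n}$, and let $J$ be uniform on $\{1,\ldots,n\}$. The density of $\ell e_J+\xi$ with respect to $\gamma$ is $L=n^{-1}\sum_iZ_i$, where $Z_i=\exp(\ell\xi_i-\ell^2/2)$. Fix $1<r<\min\{2,(1-\eta)^{-2}\}$. The von Bahr–Esseen inequality [3] states that $\mathbf E|\sum X_i|^r\le2\sum\mathbf E|X_i|^r$ for independent centered $X_i$. It gives
$$\mathbf E|L-1|^r\le2n^{1-r}(\mathbf EZ_1^r+1)\le4n^{(r-1)(r(1-\eta)^2-1)}\to0.$$
Hence $\mathbf P(\ell e_i+\xi\in U)\ge\omega-o(1)$ for some $i$. On that event, Lemma 1 gives $\sqrt q\,\mathrm{cert}(U)\le\sqrt q\,a-\ell$. ■

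The additive terms in (6) are $O(p^{-1/2})=o(a)$, and $\eta$ is arbitrary. So for any fixed ratio $q/p$, the factor $1-\sqrt{p/q}$ cannot be increased.

The condition $\Sigma^{-1}\mu\in\mathcal P$ cannot be dropped either. Fix $p$ and $q$, and take $n=2k$, $\Sigma=I$ and $\mathcal P=\mathbf R^n_+$. For $\zeta$ uniform on $\{\pm1\}^k$, let
$$\mu=\big(k^{-1/3}q^{-1/2}\zeta,\ -M(2\cdot\mathbf 1+\zeta)\big).$$
If $M$ is large enough, a rule can read $\zeta$ from the last $k$ assets. Holding equal amounts of the assets with $\zeta_i=1$ gives a Sharpe ratio of about $k^{1/6}/\sqrt{2q}$, which tends to infinity.

A long-only certificate is nondecreasing in $Y$. It is therefore at most its value at $(k^{-1/3}\zeta,0)+\xi$. The law of this vector has $\chi^2$-divergence $\cosh(k^{-2/3})^k-1\to0$ from $\gamma$. Thus, for any $U$ with $\gamma(U)\ge\omega$, the certificate is zero with probability at least $\omega-o(1)$.

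## 4 Order statistics and the choice of uncertainty set

The set in Theorem 1 comes from a compactness argument and depends on the rule. Symmetry removes both drawbacks.

Suppose that $\Sigma=D$ is diagonal and that $\mathcal P$ is $\mathbf R^n$ or $\mathbf R^n_+$. This covers the model $r=\mu+V^Tf+\epsilon$ of [13] when the factors are traded and $V$ and $D$ are known, because the hedged returns $r-V^Tf$ are then $\mathcal N(\mu,D)$. Define
$$S^{\rm sym}(\theta)=\sup_{\text{rules}}\ \frac1{n!}\sum_{P}S(P\theta),$$
where the sum is over permutation matrices and the rules use $p$ observations. This is the performance of an oracle that knows the standardized means $\theta_i$ but not which asset has which. It is at least $S(\theta)$ for every rule that treats the standardized assets symmetrically.

Write $y^\downarrow$ for the decreasing rearrangement of $y$, and define
$$b=\mathbf E[\xi^\downarrow],\qquad \Pi=\mathrm{conv}\{Pb:P\text{ a permutation matrix}\},\qquad v_n=\mathbf E\|\xi^\downarrow-b\|^2=n-\|b\|^2 .$$
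The quantity $v_n/n$ is at most the expected squared 2-Wasserstein distance between the empirical law of $n$ standard normals and $\mathcal N(0,1)$. Bobkov and Ledoux [6] proved that this expectation is of order $(\log\log n)/n$. Hence $v_n=O(\log\log n)$.

The support function $\sigma_\Pi(x)=b^Tx^\downarrow$ is a sorted penalty of the kind used in SLOPE [7] and applied to portfolios in [18]. Permutation hulls were used as uncertainty sets in [4]. What we add is the following optimality property.

**Theorem 4** *Let $\Sigma=D$ be known and diagonal, let $\mathcal P$ be $\mathbf R^n$ or $\mathbf R^n_+$, and let $q>p$. The set $U=\Pi+(\sqrt{v_n}+z_\omega)B$ has $\gamma(U)\ge\omega$. For every $\mu\in\mathcal P$ and $t\ge0$, with probability at least $1-e^{-t^2/2}$,*
$$\mathrm{cert}(U)\ \ge\ \Big(1-\sqrt{p/q}\Big)S^{\rm sym}(\theta)-(pq)^{-1/4}-\frac{\sqrt{v_n}+z_\omega+t}{\sqrt q}.$$

**Proof:** The function $\mathrm{dist}(\cdot,\Pi)$ is convex and 1-Lipschitz, and
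$$\mathbf E\,\mathrm{dist}(\xi,\Pi)\le\mathbf E\|\xi^\downarrow-b\|\le\sqrt{v_n}.$$
Coverage follows from (G3) and (G1).

Fix a rule and take $f$ from Lemma 3 with $\alpha=\sqrt p$ and $\beta=\sqrt q$. Let $\bar f$ be the average of $f(P\,\cdot)$ over all permutations. Then $\bar f\in\mathcal F$, and $\bar f$ satisfies (5) with $S(\theta)$ replaced by its permutation average. Jensen's inequality and symmetry give
$$\bar f(b)\le\mathbf E\bar f(\xi^\downarrow)=\mathbf E\bar f(\xi)=0.$$
Hence $\bar f\le0$ on $\Pi+\mathcal K^\circ$. It follows that $\bar f\le d$ everywhere, where $d=\mathrm{dist}(\cdot,\Pi+\mathcal K^\circ)$.

The function $d$ does not depend on the rule. Taking the supremum over rules yields
$$\mathbf Ed(Y)\ge(\sqrt q-\sqrt p)\,S^{\rm sym}(\theta)-(q/p)^{1/4}.$$
By Lemma 1, $\sqrt q\,\mathrm{cert}(U)=(d(Y)-\sqrt{v_n}-z_\omega)_+$. Now apply (G2). ■

The rule in Theorem 3 is symmetric, so the factor is sharp here too.

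By linear programming duality for the assignment problem, $d(Y)$ is the value of the SOCP
$$\begin{array}{ll}\text{maximize}&Y^Tx-\mathbf 1^Ty-\mathbf 1^Tw\\ \text{subject to}&y_i+w_j\ge b_jx_i,\quad i,j=1,\ldots,n,\\ &\|x\|\le1,\quad x\in\mathcal K.\end{array}$$
It can also be solved directly. By the rearrangement inequality, $x$ may be taken to be ordered like $Y$. The problem is then to maximize $(Y^\downarrow-b)^Tx$ over nonincreasing vectors in $\mathcal K\cap B$, which is solved by projecting onto that cone. This gives the following procedure.

1. Compute the scores $Y_i=\sqrt q\,\hat\mu_i/\sqrt{D_{ii}}$ and sort them.
2. Let $x$ be the nonincreasing least squares fit to $Y^\downarrow-b$. If short sales are banned, take its positive part.
3. Restore the original order and hold $\phi=D^{-1/2}x$.
4. Report the certificate $(\|x\|-\sqrt{v_n}-z_\omega)_+/\sqrt q$.

Given $b$, this takes $O(n\log n)$ operations. Neither $p$ nor $\omega$ enters steps 1–3.

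The shape of the set matters. Let $\theta=q^{-1/2}\mathbf 1$, so that the maximal Sharpe ratio is $\sqrt{n/q}$. Since $\Pi\subset\{\mathbf 1^Tu=0\}$, the set above certifies $(1-o(1))\sqrt{n/q}$. A box with equal sides, as used for the mean in [13], needs half-width $\lambda\sim\sqrt{2\log n}$ to have a fixed joint coverage. Then $\mathbf E\sum_i(|Y_i|-\lambda)_+^2=n^{o(1)}$, so the box certifies at most $n^{o(1)}/\sqrt q$.

## 5 Universality with an unknown covariance matrix

Now let $\Sigma$ be unknown and $\mathcal P=\mathbf R^n$. As in [13], the shape of the region may depend on the residuals $r_t-\hat\mu$, whose law does not involve $\mu$. We use regions
$$R=\{(\mu',\Sigma'):\ \sqrt q\,(\hat\mu-\mu')\in U,\ \ 0\prec\Sigma'\preceq\bar\Sigma\},\tag{7}$$
where the closed convex set $U$ and the matrix $\bar\Sigma$ are functions of the residuals. The certificate is defined by (1), with the infimum taken over $(\mu',\Sigma')\in R$. Write $S(\mu,\Sigma)$ for the performance of a rule, and $S_{\max}=(\mu^T\Sigma^{-1}\mu)^{1/2}$. The letters $c$ and $C$ denote positive absolute constants.

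The idea is to add artificial noise that raises the unknown covariance to a known one. Conditioning on a sufficient statistic, as in sample amplification [2], shows that the result is nearly Gaussian.

We use two bounds on total variation distance. First, Pinsker's inequality gives
$$\mathrm{TV}\big(\mathcal N(0,s^2I_n),\mathcal N(0,I_n)\big)\le C\sqrt n\,|s-1|,\qquad s>0.\tag{8}$$
Second, the first $n$ coordinates of a uniform point on the sphere of radius $\sqrt M$ in $\mathbf R^M$ are within $2(n+3)/(M-n-3)$ of $\mathcal N(0,I_n)$ when $n\le M-4$ [10].

**Lemma 4** *Let $N\ge2n+6$, and let $w_0,w_1,\ldots,w_N$ be independent $\mathcal N(0,\Sigma)$ vectors. Put $\hat\Sigma=N^{-1}\sum_{j\ge1}w_jw_j^T$ and $\tilde\Sigma=\hat\Sigma+N^{-1}w_0w_0^T$. Fix $\bar\Sigma\succ0$. Given the $w_j$, draw $\eta\sim\mathcal N(0,(\bar\Sigma-\hat\Sigma)_+)$, where the subscript denotes the positive part of a symmetric matrix. Then*
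$$\mathrm{TV}\big(\mathrm{law}(w_0+\eta),\ \mathcal N(0,\bar\Sigma)\big)\le\mathbf P(\tilde\Sigma\not\preceq\bar\Sigma)+C\sqrt{n/N}.$$

**Proof:** The matrix with rows $w_j^T$ has a law that is invariant under left orthogonal transformations. Hence $w_0=\tilde\Sigma^{1/2}\sqrt N\,u$, where $u$ is independent of $\tilde\Sigma$ and consists of the first $n$ coordinates of a uniform unit vector in $\mathbf R^{N+1}$.

Condition on a value of $\tilde\Sigma$ with $\tilde\Sigma\preceq\bar\Sigma$. Then $\bar\Sigma-\hat\Sigma=(\bar\Sigma-\tilde\Sigma)+w_0w_0^T/N$. We may therefore write $\eta=\eta'+gw_0/\sqrt N$, where $\eta'\sim\mathcal N(0,\bar\Sigma-\tilde\Sigma)$, $g\sim\mathcal N(0,1)$ and $u$ are independent. Thus
$$w_0+\eta=\tilde\Sigma^{1/2}\big[(1+g/\sqrt N)\sqrt N\,u\big]+\eta'.$$
By the two bounds above, the vector in brackets is within $C\sqrt{n/N}$ of $\mathcal N(0,I_n)$. Replacing it by a standard Gaussian vector makes the sum exactly $\mathcal N(0,\bar\Sigma)$. ■

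**Theorem 5** *Let $\delta=1-\omega\in(0,\frac12]$, let $N=\lfloor(q-p-1)/2\rfloor\ge1$, and suppose that*
$$\varepsilon=\sqrt{\frac{n+\log(N/\delta)}{N}}\le c.$$
*For every rule based on $p$ observations there is a region (7) such that, for all $(\mu,\Sigma)$, it covers $(\mu,\Sigma)$ with probability at least $\omega$, and*
$$\mathbf E[\mathrm{cert}]\ \ge\ \Big(1-\sqrt{p/q}\Big)S(\mu,\Sigma)-C\varepsilon S_{\max}-(pq)^{-1/4}-2\sqrt{\frac{\log(2/\delta)}q}.$$

**Proof:** *Construction.* An orthogonal transformation of the sample turns the residuals into $q-1$ independent $\mathcal N(0,\Sigma)$ vectors. They are independent of $w_0=\sqrt q(\hat\mu-\mu)\sim\mathcal N(0,\Sigma)$. Take from them a block $\zeta$ of $p-1$ vectors, two blocks of $N$ vectors with second moment matrices $\hat\Sigma_1$ and $\hat\Sigma_2$, and one more vector $w_*$. The same transformation for $p$ observations lets us write the rule as $\hat\phi(\bar r,\zeta)$, where $\bar r\sim\mathcal N(\mu,\Sigma/p)$ is independent of $\zeta$.

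The singular values of an $M\times n$ standard Gaussian matrix lie within $\sqrt n+t$ of $\sqrt M$ with probability at least $1-2e^{-t^2/2}$ [9]. So for a suitable $a=C\varepsilon\le\frac14$, each of the events
$$E_1=\{(1-a)\Sigma\preceq\hat\Sigma_1\preceq(1+a)\Sigma\},\qquad E_2=\{\hat\Sigma_2+w_0w_0^T/N\preceq(1+a)\Sigma\}$$
has probability at least $1-\delta/(2N)$. Put $\kappa=(1+a)/(1-a)$ and $\bar\Sigma=\kappa\hat\Sigma_1$. On $E_1$,
$$(1+a)\Sigma\preceq\bar\Sigma\preceq(1+C\varepsilon)\Sigma.\tag{9}$$
If $\kappa p>q$, then $1-\sqrt{p/q}\le C\varepsilon$, and $U=\mathbf R^n$ proves the theorem. Assume from now on that $\kappa p\le q$.

Condition on $(\zeta,\hat\Sigma_1)$. Consider the artificial problem in which the covariance is known to be $\bar\Sigma$ and the rule receives $\bar r\sim\mathcal N(\mu,\bar\Sigma/(\kappa p))=\mathcal N(\mu,\hat\Sigma_1/p)$. Let $\bar S(\mu)$ be its expected Sharpe ratio in that problem. Lemma 3 gives an $f\in\mathcal F$ with
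$$\mathbf Ef(\sqrt q\,\bar\Sigma^{-1/2}\mu+\xi)\ge(\sqrt q-\sqrt{\kappa p})\,\bar S(\mu)-(q/p)^{1/4}\quad\text{for all }\mu.\tag{10}$$
Both sides are continuous in $\mu$. So the triples $(\zeta,\hat\Sigma_1,f)$ satisfying (10) form a Borel set with nonempty compact sections, and $f$ can be chosen as a Borel function of $(\zeta,\hat\Sigma_1)$ [16, Theorem 28.8].

With $\eta\sim\mathcal N(0,(\bar\Sigma-\hat\Sigma_2)_+)$ and $t=2\sqrt{\log(2/\delta)}$, define
$$h(u)=\mathbf E_\eta f\big(\bar\Sigma^{-1/2}(u+\eta)\big),\qquad U=\{u:h(u)\le h(w_*)+t\}.$$
The function $h$ is convex and is 1-Lipschitz for the norm $\|\bar\Sigma^{-1/2}\cdot\|$.

*Coverage.* Given $\zeta$, $\hat\Sigma_1$ and $\hat\Sigma_2$, the vectors $w_0$ and $w_*$ are independent $\mathcal N(0,\Sigma)$. On $E_1$, the difference $h(w_0)-h(w_*)$ is a centered $\sqrt2$-Lipschitz function of a standard Gaussian vector. By (G2), it exceeds $t$ with probability at most $e^{-t^2/4}=\delta/2$. Since $\Sigma\preceq\bar\Sigma$ on $E_1$, the coverage is at least $1-\delta$.

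*Performance.* Lemma 1, applied with $\bar\Sigma$, gives
$$\sqrt q\,\mathrm{cert}\ge\big(h(\sqrt q\,\mu+w_0)-h(w_*)-t\big)_+.$$
Put $\Delta(y)=f(\sqrt q\,\bar\Sigma^{-1/2}\mu+y)-f(y)$. Since $w_*$ and $w_0$ have the same conditional law,
$$\sqrt q\,\mathbf E[\mathrm{cert}]\ge\mathbf E\big[1_{E_1}\Delta(\bar\Sigma^{-1/2}(w_0+\eta))\big]-t.$$
Given $(\zeta,\hat\Sigma_1)$ in $E_1$, we have $|\Delta|\le\sqrt q\,S_{\max}$. By Lemma 4, (9) and the bound on $\mathbf P(E_2)$, the argument of $\Delta$ is then within $C\varepsilon$ of $\gamma$ in total variation. Using (10) and $\mathbf Ef(\xi)=0$, we obtain
$$\mathbf E[\mathrm{cert}]\ge\big(1-\sqrt{\kappa p/q}\big)\mathbf E[1_{E_1}\bar S(\mu)]-C\varepsilon S_{\max}-(pq)^{-1/4}-t/\sqrt q.\tag{11}$$

It remains to compare $\bar S$ with $S$. By (9), on $E_1$, replacing $\bar\Sigma$ by $\Sigma$ in the denominator of a Sharpe ratio changes it by at most $C\varepsilon S_{\max}$. After this replacement, removing the indicator of $E_1$ costs at most $\varepsilon S_{\max}$.

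Averaged over $\hat\Sigma_1$, the law $\mathcal N(0,\hat\Sigma_1)$ is the scale mixture $\mathcal N(0,(\chi^2_N/N)\Sigma)$. To see this, write such a vector as $N^{-1/2}\sum_jg_jw_j$, with $w_j$ from the first block and $g_j$ standard normal, and condition on the $g_j$. By (8), this mixture is within $C\sqrt{n/N}$ of $\mathcal N(0,\Sigma)$. Since $\hat\Sigma_1$ is independent of $\zeta$,
$$\big|\mathbf E[1_{E_1}\bar S(\mu)]-S(\mu,\Sigma)\big|\le C\varepsilon S_{\max}.$$
Substitute this into (11), and use $\kappa\le1+C\varepsilon$ and $|S|\le S_{\max}$. ■

## 6 A ceiling under uncertain factor loadings

Theorem 5 needs more observations than assets. One might hope that a factor model removes this need. We show that it does not, even with one factor and all variances known.

Let $r_t=\mu+vf_t+\epsilon_t$, with $\epsilon_t\sim\mathcal N(0,I)$ independent and $\mu,v\in\mathbf R^n$ unknown. The next factor return is standard normal, so $\Sigma=I+vv^T$. As usual in regression, we condition on the past factor returns. We assume that $\sum_{t\le q}f_t=0$ and $Q=\sum_{t\le q}f_t^2>0$. The estimates $\hat\mu\sim\mathcal N(\mu,I/q)$ and $\hat v\sim\mathcal N(v,I/Q)$ and the residuals are then independent.

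Consider any region of the form
$$R=\{(\hat\mu-u,\ v'):\ (u,v')\in U\},\tag{12}$$
where the closed set $U\subset\mathbf R^{2n}$ depends measurably on $\hat v$ and the residuals. This class includes the product sets of [13] and the joint ellipsoids of [22]. The certificate is
$$\mathrm{cert}=\max\Big\{0,\ \sup_{\phi\ne0}\ \inf_{(\mu',v')\in R}\frac{\mu'^T\phi}{\sqrt{\|\phi\|^2+(v'^T\phi)^2}}\Big\}.$$

**Theorem 6** *Suppose that a region (12) covers every $(\mu,v)$ with probability at least $\omega$. If $\mu\sim\mathcal N(0,\tau^2I)$ and $v\sim\mathcal N(0,I)$ are drawn independently, then for every $n$,*
$$\mathbf P\big(\mathrm{cert}\le\tau\sqrt{1+Q}\big)\ge\omega.\tag{13}$$
*Moreover, let $f_t=(-1)^t$, let $p\le q$ be even, and let $p\to\infty$ with $q=O(p)$ and $n/p\to\infty$. There is a rule based on $p$ observations of the assets and the factor such that, for every such region, some market satisfies both $S\ge1-o(1)$ and $\mathbf P(\mathrm{cert}\le o(1))\ge\omega-o(1)$.*

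**Proof:** Condition on $\hat v$ and the residuals. Then $U$ is fixed. The vectors $\mu$, $e=\hat\mu-\mu$ and $v$ are independent, and $v\sim\mathcal N(\bar v,I/(1+Q))$ with $\bar v=Q\hat v/(1+Q)$. Let $\omega'$ be the conditional probability that $(e,v)\in U$. Coverage gives $\mathbf E\omega'\ge\omega$.

Put $s=\tau\sqrt{1+Q}$. The three vectors $\hat\mu$, $e+s(v-\bar v)$ and $e-s(v-\bar v)$ have the same conditional law $\nu=\mathcal N(0,(\tau^2+1/q)I)$. Let $A_\pm$ be the closed convex hull of
$$\{u\pm s(v'-\bar v):(u,v')\in U\}.$$
Then $\nu(A_\pm)\ge\omega'$. Let $A$ be the closure of $\frac12(A_++A_-)$. Gaussian measures are log-concave [24], so
$$\nu(A)\ge\sqrt{\nu(A_+)\nu(A_-)}\ge\omega'.$$

Suppose that $\mathrm{cert}>s$ and that $U$ is nonempty. Then there are a unit vector $\phi$ and an $s_1>s$ such that, for all $(u,v')\in U$,
$$(\hat\mu-u)^T\phi\ge s_1\sqrt{1+(v'^T\phi)^2}\ge s|v'^T\phi|+(s_1-s).$$
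Taking each sign in turn gives
$$\hat\mu^T\phi\ge(s_1-s)+\sigma_{A_\pm}(\phi)\pm s\bar v^T\phi .$$
The average of these two inequalities shows that $\hat\mu^T\phi>\sigma_A(\phi)$. Hence $\hat\mu\notin A$. It follows that $\mathrm{cert}\le s$ has conditional probability at least $\nu(A)\ge\omega'$. This is trivially true when $U$ is empty, and (13) follows.

For the second claim take $\tau=(np)^{-1/4}$. Then $Q=q$, and the ceiling is $((1+q)^2/(np))^{1/4}\to0$. Compute $\hat\mu_p$ and $\hat v_p$ from the first $p$ observations. Let $\phi$ be the normalized projection of $\hat\mu_p$ onto the orthogonal complement of $\hat v_p$.

Given these observations, $v^T\phi\sim\mathcal N(0,1/(1+p))$. Also, $\mu^T\phi$ is normal with variance at most $\tau^2$, and its conditional mean is distributed as $\tau^2(\tau^2+1/p)^{-1/2}\chi_{n-1}$. Since
$$\tau^2\sqrt n\,(\tau^2+1/p)^{-1/2}=\big(1+\sqrt{p/n}\big)^{-1/2}\to1,$$
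we have $\mathrm{SR}(\phi)\to1$ in $L^1$. So $S\ge1-o(1)$ on a set of markets of prior probability $1-o(1)$. By (13), this set contains a market in which the ceiling holds with probability at least $\omega-o(1)$. ■

The ceiling in (13) depends on the typical alpha $\tau$ of a single asset and does not grow with $n$. It limits what the region can certify. It does not say that the robust portfolio itself performs badly.

## 7 Summary and open questions

For Gaussian returns with known covariance and no constraints, the worst-case cost of a fixed convex confidence region is the factor $1-\sqrt{p/q}$, up to dimension-free errors. When loadings are estimated in a large market, no region of the form (12) achieves any positive factor.

Three questions remain. First, we do not know for which rules the set in Theorem 1 can be represented by a small conic program; only the symmetric case is made explicit. Second, Theorems 5 and 6 leave open the regime in which $n$ is proportional to $q$. Third, the example in Section 3.3 rules out Theorem 1 under binding constraints, but a version may hold for rules whose performance is monotone in the means.
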